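# A Tangent-Line Proof of the Best Response in Binary Symmetric Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract* — Two selfish users report their crossover probabilities to a manager, who shares a binary symmetric broadcast channel between them by proportional fairness. Su and van der Schaar showed that a user should copy its competitor's report, and deduced that information about that report is valuable. We prove the first result from one elementary integral and one tangent line. It holds exactly when a tie gives the copying user the decoding role that it prefers. We then show that side information never lowers the optimal expected rate, and determine when the comparisons with full information and with no information are strict.

## I. Introduction

Rate allocation relies on channel parameters supplied by users, who may gain by misreporting them. Su and van der Schaar [1] studied this problem for two binary symmetric channels under proportional fairness. Their main result, Lemma 1 of [1], says that the best response to a report is the same report. Their proof, the only one we know, differentiates the manager's optimality condition in three variables and determines the signs of three long expressions.

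In this letter, we replace that calculation by a geometric observation. Proportional fairness gives each user at least half of its claimed capacity, and exactly half only when the reports agree. Copying therefore holds the competitor to its minimum. The optimality condition is never differentiated, and the proof uses no outside result beyond calculus.

The ingredients are classical. Proportional fairness is a case of Nash's bargaining solution [2], and the guarantee of one half is known there as midpoint domination [3]. The closest idea is that of Crawford and Varian [4], who showed that a bargainer over a single good does best by claiming a linear utility; see also [5]. Shum and Sung [6] use the same tangent to bound the efficiency of proportional fairness. The concavity that we need is a strict form of Mrs. Gerber's Lemma [7], which we prove by Pratt's comparison of the ratios $F''/F'$ [8]. Other short proofs of that lemma appear in [9] and [10], the latter through a closely related monotonicity. Our contribution is to reduce the result of [1] to these ideas.

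Two statements in [1] need qualification. Its best response requires a condition on ties, which holds when the competitor is truthful. Also, dependent side information need not be strictly better than none. We prove the exact form of both statements.

## II. THE TWO-USER REPORTING GAME

We use the model of [1]. The true crossover probabilities satisfy $0<p_1<p_2<1/2$, and each user reports a number in $[0,1/2]$. The user with the smaller report takes the *strong* role in superposition coding, and the other takes the *weak* role. Let $H$ be the binary entropy function, and let $\beta*p=\beta(1-p)+(1-\beta)p$. Given reports $p\le q$, the manager chooses $\beta\in[0,1/2]$ to maximize

$$[H(\beta*p)-H(p)]\,[1-H(\beta*q)]. \tag{1}$$

A user with true parameter $r$ then receives $H(\beta*r)-H(r)$ in the strong role and $1-H(\beta*r)$ in the weak role.

We measure rates as fractions of capacity by setting

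$$F_p(\beta)=\frac{H(\beta*p)-H(p)}{1-H(p)}. \tag{2}$$

This function increases strictly from $0$ to $1$ on $[0,1/2]$, and (1) is a positive multiple of $F_p(1-F_q)$. A report of $1/2$ makes (1) vanish identically. We define the allocation in that case through the uniform limit $F_{1/2}(\beta)=1-(1-2\beta)^2$.

Write $\beta_{opt}(p,q)$ for the maximizer of $F_p(1-F_q)$, which is shown below to be unique. It is then continuous in $(p,q)$, because $F$ is jointly continuous. Let $C=1-H(p_2)$. If user 1 reports $\theta$ and user 2 reports $q$, user 2 receives

$$R(\theta,q)=\begin{cases}C\,[1-F_{p_2}(\beta_{opt}(\theta,q))], & q>\theta,\\[2pt] C\,F_{p_2}(\beta_{opt}(q,\theta)), & q<\theta.\end{cases} \tag{3}$$

We consider two rules for $q=\theta$. The *fixed rule*, used in [1], gives user 2 the weak role. The *favorable rule* gives it whichever role pays more.

## III. BEST RESPONSE TO A KNOWN REPORT

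Let $b(p)$ be the solution of $F_p(\beta)=1/2$. When both users report $p$, the manager maximizes $F_p(1-F_p)$, so $\beta_{opt}(p,p)=b(p)$. We compare all other allocations with these.

*Lemma 1:* If $0\le p<q\le 1/2$, the maximizer is unique and

$$b(p)<\beta_{opt}(p,q)<b(q). \tag{4}$$

*Proof:* Put $a=1-2p$ and $x=1-2\beta$, and let primes denote derivatives in $\beta$. Since $4(\beta*p)(1-\beta*p)=1-a^2x^2$, the derivative $F_p''$ is a negative constant times $1/(1-a^2x^2)$. Also $F_p'(1/2)=0$. Both facts hold for $p=1/2$ as well. Integrating, we obtain for $0<\beta<1/2$

$$-\frac{F_p'(\beta)}{F_p''(\beta)}=\frac12\int_0^x\frac{1-a^2x^2}{1-a^2t^2}\,dt. \tag{5}$$

Because $t<x$, the integrand decreases strictly with $a$. Hence $F_q''/F_q'>F_p''/F_p'$, which says that $F_q'/F_p'$ increases strictly with $\beta$. The curve $(u,v)=(F_p,\,1-F_q)$ has slope $-F_q'/F_p'$. It is therefore the graph of a strictly concave function joining $(0,1)$ to $(1,0)$.

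Along this graph $\log u+\log v$ is strictly concave in $u$, so $uv$ has a unique maximum, at an interior point $(u_0,v_0)$. The tangent there has slope $-v_0/u_0$, so it meets the axes at $(2u_0,0)$ and $(0,2v_0)$. Both ends of the curve lie strictly below the tangent, giving $2u_0>1$ and $2v_0>1$. Thus $F_p(\beta_{opt})>1/2>F_q(\beta_{opt})$, which is (4). ∎

*Theorem 1:* Let user 1 report $\theta\in[0,1/2]$. The unique best response of user 2 is $q=\theta$, for every $\theta$ under the favorable rule, and for $\theta\le p_2$ under the fixed rule. Under the fixed rule with $\theta>p_2$, no best response exists, and the optimal rate is approached as $q\uparrow\theta$.

*Proof:* Let $m=F_{p_2}(b(\theta))$. At $q=\theta$, the weak role pays $C(1-m)$ and the strong role pays $Cm$. By (3) and (4),

$$R(\theta,q)<C(1-m)\ \text{ for } q>\theta,\qquad R(\theta,q)<Cm\ \text{ for } q<\theta. \tag{6}$$

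This proves the claim for the favorable rule. By (4), $b$ is strictly increasing, so $m\le1/2$ exactly when $\theta\le p_2$. In that case the two rules agree. If $\theta>p_2$, then under the fixed rule every report pays less than $Cm$, while $R(\theta,q)\to Cm$ as $q\uparrow\theta$. ∎

Intuitively, equal reports make the claimed capacity region a triangle, and the manager selects the midpoint of its hypotenuse. Any other report bends that side outward and lifts user 1 above half of its claimed capacity. This moves $\beta$ in the direction that hurts user 2 in its assigned role.

Theorem 1 also identifies the equilibria. Its proof applies to user 1, for whom the strong role is optimal at a tie exactly when $\theta\ge p_1$. Under the fixed rule, the pure Nash equilibria are therefore the pairs $(\theta,\theta)$ with $p_1\le\theta\le p_2$.

*Remark 1:* The proof in [1] passes through the assertion that both partial derivatives of $\beta_{opt}$ are positive. Theorem 1 does not need this, but it too follows from (5). For $0<p\le q<1/2$, the optimality condition is $G=1$, where

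$$G=\frac{F_p}{1-F_q}\cdot\frac{F_q'}{F_p'}=\frac{\int_0^\beta F_p'(t)/F_p'(\beta)\,dt}{\int_\beta^{1/2}F_q'(t)/F_q'(\beta)\,dt}. \tag{7}$$

The first form gives $\partial_\beta G>0$. By (5), $\partial_p(F_p''/F_p')>0$, so $\partial_p[F_p'(t)/F_p'(\beta)]$ has the sign of $t-\beta$ for $0<t<1/2$. The second form then gives $\partial_pG<0$ and $\partial_qG<0$. By the implicit function theorem, $\beta_{opt}$ is continuously differentiable in this range, with positive partial derivatives.

## IV. VALUE OF SIDE INFORMATION

Now let the report of user 1 be a random variable $Y$ in $[0,1/2]$. User 2 observes a real random variable $Z$, and $\mu_Z$ denotes the conditional law of $Y$ given $Z$. Let $R$ follow the favorable rule. The optimal expected rates with full, partial and no information are

$$V_{\rm full}=E\,R(Y,Y),\qquad V(Z)=E\max_q\int R(y,q)\,\mu_Z(dy),\qquad V_{\rm none}=\max_q E\,R(Y,q). \tag{8}$$

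These are the quantities $R_2^1$, $R_2^2$ and $R_2^3$ of [1].

We first check that they are well defined. The bounded function $R(y,\cdot)$ is continuous except possibly at its maximizer $y$. It is thus upper semicontinuous, and Fatou's lemma shows that the maxima in (8) are attained. Next, let rational reports $q_n\ne q$ tend to $q$, from above if $q\le p_2$ and from below otherwise. For every $y$, the rate obtained from $q_n$ tends to $R(y,q)$ under either tie rule. By bounded convergence, each maximum equals a supremum over rational reports, and so is measurable. The same limit shows that the fixed rule gives the same three optimal values, with suprema in place of maxima.

*Theorem 2:* For every joint law of $(Y,Z)$,

$$V_{\rm full}\ge V(Z)\ge V_{\rm none}. \tag{9}$$

The first inequality is an equality if and only if $Y$ is almost surely a function of $Z$. The second is an equality if and only if one fixed report is almost surely optimal against $\mu_Z$.

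*Proof:* Let $q_0$ attain $V_{\rm none}$. By Theorem 1,

$$\int R(y,y)\,\mu_Z(dy)\ \ge\ \max_q\int R(y,q)\,\mu_Z(dy)\ \ge\ \int R(y,q_0)\,\mu_Z(dy). \tag{10}$$

Taking expectations gives (9). Since $R(y,q)<R(y,y)$ for $q\ne y$ and the maximum is attained, the first inequality in (10) is an equality exactly when $\mu_Z$ is a point mass. If $V(Z)=V_{\rm none}$, then $q_0$ is almost surely optimal by (10). Conversely, if some $q_1$ is almost surely optimal, then $V(Z)=E\,R(Y,q_1)\le V_{\rm none}$. ∎

The chain (10) is the standard argument for the value of information [11], and is also the one used in [1]. We have added the equality cases. In particular, $V_{\rm full}>V_{\rm none}$ unless $Y$ is almost surely constant, and $V_{\rm full}>V(Z)$ whenever $(Y,Z)$ has a joint density.

Equation (18) of [1] also asserts that $V(Z)>V_{\rm none}$ when $Z$ is dependent on $Y$. This can fail even with a joint density, so the condition in Theorem 2 cannot be dropped.

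*Example:* Fix $\theta\in(0,p_2)$. Let $m=F_{p_2}(b(\theta))<1/2$ and $J=C(1-2m)>0$. By Remark 1, the function $CF_{p_2}(\beta_{opt}(y,q))$ has a Lipschitz constant $K$ on the triangle $\theta/2\le y\le q\le\theta$. Choose $0<\delta\le\theta/2$ with $2K\delta\le J$. Let $Y=\theta-\delta T$, where $(T,Z)$ has density $1+\frac12(2t-1)(2z-1)$ on the unit square. Then $Y$ and $Z$ are dependent, and each $\mu_Z$ is supported on $[\theta-\delta,\theta]$ with density at least $1/(2\delta)$ there.

We compare a report $q$ with the report $\theta$.

- If $q>\theta$, then $q$ is worse for every $y$ in the support, by Remark 1.
- If $q<\theta$ and $y>q$, then (4) gives $R(y,q)\le Cm$ and $R(y,\theta)\ge C(1-m)$, so $q$ loses at least $J$. When $q<\theta-\delta$, this covers the whole support.
- If $\theta-\delta\le q<\theta$, that loss occurs with conditional probability at least $(\theta-q)/(2\delta)$. For $y\le q$, the gain is at most $K(\theta-q)$. The expected change is at most $(\theta-q)(K-J/(2\delta))\le0$.

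Hence $\theta$ is optimal for every value of $Z$, and $V(Z)=V_{\rm none}$.

## V. Conclusions

In this letter, we have derived the best response in the two-user binary symmetric broadcast channel from the guarantee that proportional fairness gives each user half of its claimed capacity. Copying the competitor is uniquely optimal provided that the tie gives the user its preferred role. Side information never lowers the optimal expected rate, and raises it exactly when no single report is almost surely optimal. The channel enters the best-response argument only through the ordering of the ratios $F_p''/F_p'$, which suggests examining other degraded channel families for the same property.
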